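\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Quantum Identification of Boolean Oracles\\ with Any Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the oracle identification problem (OIP), a black box holds one of $M$ known $N$-bit oracles, and the task is to name it. Its worst-case bounded-error quantum query complexity is known up to a constant factor. We determine the tradeoff between the number $T$ of queries and the worst-case success probability, in terms of an explicit function $B(N,k,T)$.
(i)~For {\it any} set of $M\ge2$ oracles with $M\le\binom Nk$, $k\le N/2$, and {\it any} $T$, success probability $\Omega(B(N,k,T)/\mathrm{polylog}\,M)$ is achievable. Here $N$ may be replaced by the classical query complexity of the set.
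(ii)~For the oracles of Hamming weight $k$, no algorithm exceeds $7\sqrt k\,B(N,k,T)$. This fixes the worst-case success probability within a factor $\mathrm{polylog}\,M$ when $M$ is the size of a Hamming sphere or ball of radius at most $N/2$, and within a further factor $N$ for every $N\le M\le2^N$.
(iii)~If $M=\binom Nk$, $\log\log N\ll k\ll N$ and $T\sim\alpha\sqrt{kN}$ for a fixed $0<\alpha<1$, this probability is $(\alpha^2e^{1-\alpha^2}+o(1))^k$.
\end{abstract}

\section{Introduction}

An {\it oracle} is a table $f$ of $N$ bits, $f(0),\ldots,f(N-1)$, which an algorithm can read only through queries. In the {\it oracle identification problem} we know a set $S$ of $M$ oracles, and we must find out which of them is answering our queries. The Grover search \cite{Gro96}, the Bernstein-Vazirani problem \cite{BV97} and oracle interrogation \cite{Dam98} correspond to particular sets $S$.

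Ambainis, Iwama, Kawachi, Masuda, Putra and Yamashita \cite{AIK04} asked what can be guaranteed for every $S$. Their main theorem says that $O(\sqrt{N\log M\log N}\log\log M)$ quantum queries suffice for bounded error if $M>N$. After an improvement in \cite{AIK07}, Kothari \cite{Kot14} showed that the worst-case complexity is
\begin{equation}\label{kothari}
\Theta\left(\sqrt{\frac{N\log M}{1+\log(N/\log M)}}\right).
\end{equation}
For $M=\binom Nk$ with $k\le N/2$, this is $\Theta(\sqrt{kN})$.

The order of (\ref{kothari}) cannot be improved. However, it locates only one point, and only up to a constant factor, on the curve that relates queries to success probability. In this paper we determine the curve: given any budget $T$, how large a success probability can be guaranteed for all sets of size $M$? A constant factor in $T$ cannot be ignored in this question, since it can change the answer by a factor exponential in $k$.

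{\bf Our Contribution.}
Let $h(q)=-q\ln q-(1-q)\ln(1-q)$, and for real $0<k\le N/2$ let
\begin{equation}\label{defB}
B(N,k,T)=\inf_{0<\rho<1}\ \sup_{u>0}\
\left(\frac{1+\rho}{1-\rho}\right)^{T}\frac{1}{(1+\rho u)^{N-k}(1+\rho/u)^{k}}.
\end{equation}
This function can be evaluated by solving one quadratic equation, and it reaches $1$ at $T=\sqrt{k(N-k)}$. We prove the following.

(i)~If $2\le M\le e^{Nh(k/N)}$, then for {\it any} $S$ of size $M$ and {\it any} $T$, some $T$-query algorithm identifies each oracle of $S$ with probability $\Omega(B(N,k,T)/\log^cM)$ (Theorem~\ref{main}). Here $c$ is an absolute constant, and $c=4$ suffices if $T\ge\ln M$. If $S$ can be identified with $D$ classical queries and error $1/10$, then $D$ may replace $N$ in both the hypothesis and the conclusion.

(ii)~For the Hamming sphere of radius $k$, every $T$-query algorithm has success probability at most $7\sqrt k\,B(N,k,T)$ (Theorem~\ref{sphere}). Thus, at every budget, the sphere is the hardest set of its size up to a factor $\mathrm{polylog}\,M$ in probability, with no slack in the number of queries. For arbitrary $M\ge N$, our bounds match within a further factor $N$ (Theorem~\ref{worst}).

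(iii)~Let $M=\binom Nk$, where $k=o(N)$ and $k/\log\log N\to\infty$, and let $T\sim\alpha\sqrt{kN}$ for a fixed $0<\alpha<1$. Then the worst-case success probability is $(\alpha^2e^{1-\alpha^2}+o(1))^k$ (Theorem~\ref{sparse}).

Result (i) is our main theorem. Because of its polylogarithmic loss, it does not by itself give a constant success probability. We therefore also show that the same procedure has bounded error shortly after $B$ reaches $1$ (Theorem~\ref{bounded}). The upper bounds of \cite{AIK04,Kot14} are thus recovered at the end of the curve. Throughout, we count queries only.

{\bf Related Results.}
The optimal success probability for every $T$ is known for the Grover search \cite{Zal99} and for the set of all $2^N$ oracles \cite{Dam98,FGGS99}. For finding $k$ marked items, \cite{KSW07,Amb10,Spa08} showed that $\alpha\sqrt{kN}$ queries give success probability $2^{-\Omega(k)}$ if $\alpha$ is a small enough constant. We know of no earlier result that gives the exact exponent for the worst set of a given size. The largest possible quantum speedup for an OIP is a different question, raised in \cite{SG04} and recently settled in \cite{AGM26}.

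On the upper-bound side, \cite{LL16,BT20} converted classical decision trees into bounded-error quantum algorithms, and \cite{Tag22} reproved the upper bound in (\ref{kothari}) in this way. The construction closest to ours is that of Cornelissen, Mande and Patro \cite{CMP22}, who compute optimal edge weights from the leaves upward. Our weights are a multiplicative version of theirs. The idea of feeding the initial state into a fixed unitary one slice at a time comes from the work on transducers \cite{BY23,BJY24}. The analysis of a wave packet through a transmission coefficient follows the idea of \cite{FGG08}. What we add is a family of unitaries that deliberately send amplitude down wrong branches, in exchange for a shorter delay on the right one. We also need a lower estimate of the exponentially small amplitude that arrives in time.

On the lower-bound side, we use the multiplicative adversary method \cite{Spa08} (see \cite{BKW26,BE26} for recent versions), taking the inverse of a noise matrix as the adversary matrix. Kirshner and Samorodnitsky \cite{KS19} proved that Hamming spheres are nearly the most noise-stable sets of their size. Our Lemma~\ref{weights}(b) is an inequality of the same kind for decision trees.

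\section{Formalization}

An $N\times M$ OIP is a set $S\subseteq\{0,1\}^N$ of $M\ge2$ oracles. We do not need $N$ to be a power of two. A call to the input oracle $f$ maps $\ket{j,b,x}$ to $(-1)^{bf(j)}\ket{j,b,x}$, where $b$ is a bit and $x$ is the workspace. An algorithm alternates oracle calls with unitaries that may depend on $S$ but not on $f$, and ends with a measurement. It may also make classical random choices. (Finitely many outcomes suffice by Carath\'eodory's theorem, and they can be generated in the workspace.)

Let $P_S(T)$ be the supremum of all $p$ such that some algorithm with at most $T$ calls outputs $f$ with probability at least $p$ for every $f\in S$. Let $P^*(N,M,T)$ be the minimum of $P_S(T)$ over all $N\times M$ OIPs. We call $S$ {\it $D$-solvable} if a classical randomized algorithm with at most $D$ queries identifies every $f\in S$ with probability at least $9/10$. Every $S$ is $N$-solvable. We write $\log$ for $\log_2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

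For $0\le\rho<1$ and $0\le q\le1$, put
\[
\lambda=\frac{1-\rho}{1+\rho},\qquad r=\sqrt\lambda,\qquad
\phi_\rho(q)=\inf_{u>0}\bigl\{(1-q)\ln(1+\rho u)+q\ln(1+\rho/u)\bigr\}.
\]
Then $B(N,k,T)=\inf_{0<\rho<1}\lambda^{-T}e^{-N\phi_\rho(k/N)}$. From $\ln(1+x)\le x$ we get
\begin{equation}\label{small}
0\le\phi_\rho(q)\le2\rho\sqrt{q(1-q)},
\end{equation}
and in particular $B\le1$. If $0<\rho,q<1$, the expression in braces is strictly convex in $\ln u$ and tends to infinity at both ends. Its minimizer is the unique solution of
\begin{equation}\label{stat}
\frac{(1-q)u}{1+\rho u}=\frac{q}{u+\rho},
\end{equation}
and depends smoothly on $\rho$ and $q$. Hence $u$ can be held fixed when we take a first derivative of $\phi$.

\begin{proposition}\label{eval}
Let $q=k/N$, $\tau=T/N$ and $\sigma=\sqrt{q(1-q)}$. If $\tau\ge\sigma$, then $B(N,k,T)=1$. If $0<\tau<\sigma$, then $B(N,k,T)<1$, and the value in (\ref{defB}) is attained at the $\rho\in(0,1)$ and $u$ given by
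\[
\sigma^2(1-\rho^2)=\tau(\tau+\rho),\qquad u=q(1-\rho^2)/\tau-\rho.
\]
\end{proposition}

\begin{proof}
We maximize $F(\rho)=\phi_\rho(q)+\tau\ln\lambda$, which tends to $0$ as $\rho\to0$. Let $a$ be the common value of the two sides of (\ref{stat}). Then $F'(\rho)=2a-2\tau/(1-\rho^2)$. Also $u=q/a-\rho$ and $1/u=(1-q)/a-\rho$. Multiplying these gives $\sigma^2=a\rho+a^2(1-\rho^2)$, whose right-hand side increases with $a$. So $F'(\rho)$ has the sign of $\sigma^2(1-\rho^2)-\tau(\tau+\rho)$. This decreases strictly from $\sigma^2-\tau^2$ to $-\tau(\tau+1)$, and $a=\tau/(1-\rho^2)$ where it vanishes. Both claims follow.
\end{proof}

The next lemma is the reason why spheres are extremal.

\begin{lemma}\label{concave}
For each $0<\rho<1$ there is a concave, increasing, $1$-Lipschitz function $\Phi$ on $[0,\ln2]$ such that $\Phi(0)=0$ and $\phi_\rho(q)=\Phi(h(q))$ for all $q$.
\end{lemma}

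\begin{proof}
Since $\phi_\rho(q)=\phi_\rho(1-q)$, the function $\Phi$ is well defined. The choice $u=q/(1-q)$ gives $\phi_\rho(q)\le h(q)$, so $\Phi$ is continuous also at $0$. For $0<q<1/2$, write the minimizer as $u=e^{-y}$, and let $\chi(y)=\ln\frac{1+\rho u}{u+\rho}$. By (\ref{stat}) and differentiation,
\[
h'(q)=y+\chi(y),\qquad \phi_\rho'(q)=y-\chi(y),\qquad
\chi'(y)=\frac{1-\rho^2}{1+\rho^2+2\rho\cosh y}.
\]
As $\chi(0)=0$, the first identity shows that $y$ is positive and decreases as $q$ increases. For $y>0$ the derivative $\chi'$ is decreasing and lies in $(0,1)$, so the same holds for $\chi(y)/y$. Hence $\Phi'(h(q))=(1-\chi(y)/y)/(1+\chi(y)/y)$ lies in $(0,1)$ and decreases as $q$ increases.
\end{proof}

We will use the standard estimate $\sum_{l\le k}\binom Nl\le e^{Nh(k/N)}$ for $k\le N/2$, and the following theorem of Darroch.

\begin{proposition}[\cite{Dar64}]\label{darroch}
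Let $X$ be a finite sum of independent $0/1$ random variables. If the mean of $X$ is an integer, then it is a most likely value of $X$.
\end{proposition}

\section{General Upper Bounds}

This section contains two upper bounds, one for an arbitrary budget and one for bounded error. Both start from a {\it decision tree} for $S$. Each internal node $v$ of the tree queries a position $j(v)$ and has two children, $v0$ and $v1$. The leaves correspond one-to-one to the oracles of $S$, and each oracle leads to its own leaf. A deterministic $D$-query algorithm for $S$ gives such a tree of depth at most $D$, once we drop the queries whose answers are forced. We first describe two techniques, which we call {\it Balanced Weights} and {\it Tree Sweep}. Throughout, $m=2+\ln M$.

\medskip
{\bf Balanced Weights.}
A {\it weighting} assigns a number $u_v>0$ to each internal node $v$. The edge to $v0$ then has weight $u_v$, and the edge to $v1$ has weight $1/u_v$. When $f$ is fixed, $w_1,w_2,\ldots$ denote the weights on the path to its leaf.

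Given $0<\rho\le1$, put $W_v=1$ at each leaf. Going upward, define $u_v$ and $W_v$ by
\[
W_v=W_{v0}(1+\rho u_v)=W_{v1}(1+\rho/u_v).
\]
The second equation has exactly one positive solution $u_v$. We call this weighting {\it balanced}. If $W=W(\rho)$ is the value at the root, then
\begin{equation}\label{product}
\prod_l(1+\rho w_l)=W\qquad\mbox{for every }f\in S.
\end{equation}

\begin{lemma}\label{weights}
Let $0<\rho<1$.

(a) Each $W_v$ is smooth in $\rho$, and $0\le\rho\frac{d}{d\rho}\ln W_v\le\ln W_v\le\ln M$. Also $W\ge M^\rho$.

(b) If the tree has depth at most $D$, $0<k\le D/2$ and $\ln M\le Dh(k/D)$, then $\ln W\le D\phi_\rho(k/D)$.
\end{lemma}

\begin{proof}
(a) The number $W_v$ is the larger of the two distinct roots of $(x-W_{v0})(x-W_{v1})=\rho^2W_{v0}W_{v1}$. So it is smooth, and at $\rho=1$ it counts the leaves below $v$. Furthermore,
\[
\ln W_v=\min_{u>0}\max\{\ln W_{v0}+\ln(1+\rho u),\ \ln W_{v1}+\ln(1+\rho/u)\}.
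\]
Consider the functions $F(\rho)$ such that $F$ is nondecreasing and $F/\rho$ is nonincreasing. This class contains $\ln(1+\rho w)$ and is closed under sums, maxima and minima. By induction it contains $\ln W_v$, and the inequalities follow.

(b) Let $q_v\in(0,1)$ solve (\ref{stat}) with $u=u_v$. Walk from the root to a leaf, moving from $v$ to $v1$ with probability $q_v$. Let $\pi_v$ be the probability of visiting the internal node $v$, so that $\sum_v\pi_v\le D$. The final leaf has entropy $\sum_v\pi_vh(q_v)\le\ln M$. Taking the expected logarithm of (\ref{product}), we obtain
\[
\ln W=\sum_v\pi_v\Phi(h(q_v))\le D\,\Phi\Bigl(\frac1D\sum_v\pi_vh(q_v)\Bigr)\le D\,\Phi(h(k/D)).
\]
Here we used Lemma~\ref{concave} and Jensen's inequality, with the missing weight $D-\sum_v\pi_v$ placed at $0$.
\end{proof}

{\bf Tree Sweep.}
The parameters of this procedure are $0\le\rho<1$, any weighting, a budget $T$, and a {\it packet}. A packet is a real polynomial $\psi(z)=\sum_t\psi_tz^t$ with $\sum_t\psi_t^2=1$, and its degree must be at most $T$. We use the following orthonormal states:
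\begin{itemize}
\item $\ket{e_v}$ for each node $v$, and $\ket{d_v}$ for each internal node $v$;
\item $\ket t$ and $\ket{g,t}$ for $0\le t\le T$ and $g\in S$.
\end{itemize}
We encode $\ket{d_v}$ as $\ket{j(v),1,v}$ and all other states with $b=0$. One oracle call then multiplies every $\ket{d_v}$ by $(-1)^{f(j(v))}$ and fixes the other states.

For an internal node $v$, write $u=u_v$, $p_0=\sqrt{1+\rho u}$, $p_1=\sqrt{u^2+\rho u}$ and $\gamma=\sqrt{2u/(1+\rho)}$. Define
\begin{align*}
(1+u)\,U_v\ket{e_v}&=p_0\ket{e_{v0}}+p_1\ket{e_{v1}}+r(1+\rho)\gamma\ket{d_v},\\
(1+u)\,U_v\ket{d_v}&=\gamma p_0\ket{e_{v0}}-(\gamma p_1/u)\ket{e_{v1}}+r(u-1)\ket{d_v}.
\end{align*}
The vectors $U_v\ket{e_v}$ and $U_v\ket{d_v}$ are orthonormal, because $r^2(1+\rho)=1-\rho$ and
\begin{align*}
p_0^2+p_1^2+2u(1-\rho)&=(1+u)^2,\\
2up_0^2+2p_1^2/u+(1-\rho)(u-1)^2&=(1+\rho)(1+u)^2,\\
p_0^2-p_1^2/u+(1-\rho)(u-1)&=0.
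\end{align*}
Extend $U_v$ to a unitary on the span of $\ket{e_v},\ket{d_v},\ket{e_{v0}},\ket{e_{v1}}$, and let it fix the other states. The procedure is as follows.

{\it Step 1.}~Prepare $\sum_t\psi_t\ket t$. Perform Steps 2--5 for $t=0,\ldots,T$.

{\it Step 2.}~Exchange $\ket t$ and $\ket{e_{\rm root}}$.

{\it Step 3.}~Apply all the $U_v$, each parent before its children.

{\it Step 4.}~For each $g\in S$, exchange $\ket{g,t}$ and $\ket{e_v}$, where $v$ is the leaf of $g$.

{\it Step 5.}~If $t<T$, call the oracle.

{\it Step 6.}~Measure, and output $g$ if the result is some $\ket{g,t}$.

\begin{lemma}\label{transfer}
Tree Sweep makes $T$ oracle calls. On input $f$, the final amplitude of $\ket{f,t}$ is the coefficient of $z^t$ in $\psi(z)A_f(z)$, where
\[
A_f(z)=\prod_l\frac{\sqrt{1+\rho w_l}\,(1+rz)}{(1+rz)+w_l(1-rz)}.
\]
\end{lemma}

\begin{proof}
By induction, all the states $\ket{e_v}$ have amplitude zero at the start of each round. Indeed, in that case $\ket{e_{v0}}$ and $\ket{e_{v1}}$ are empty when $U_v$ is applied, so $U_v$ empties $\ket{e_v}$, and Step~4 empties the leaves.

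We may pretend that the rounds go on forever, since this does not affect rounds $0,\ldots,T$. Let $a_v(z)$ be the power series whose $t$-th coefficient is the amplitude delivered to $\ket{e_v}$ in round $t$. Thus $a_{\rm root}=\psi$. Let $b_v(z)$ be the series for the amplitude of $\ket{d_v}$ just after Step~3. With $y=(-1)^{f(j(v))}z$, the series for $\ket{d_v}$ just before Step~3 is $yb_v$. Therefore
\begin{align*}
(1+u)b_v&=r(1+\rho)\gamma a_v+r(u-1)yb_v,\\
(1+u)a_{v0}&=p_0(a_v+\gamma yb_v),\\
(1+u)a_{v1}&=p_1(a_v-\gamma yb_v/u).
\end{align*}
Put $J=(1+ry)+u(1-ry)$. The first equation gives $\gamma b_v=2ur\,a_v/J$, and then
\[
a_{v0}=p_0(1+ry)\,a_v/J,\qquad a_{v1}=p_1(1-ry)\,a_v/J.
\]
If $f(j(v))=0$, then $y=z$, and the first formula is the claimed factor with $w=u$. If $f(j(v))=1$, then $y=-z$, and the second formula is the claimed factor with $w=1/u$.
\end{proof}

Note that $A_f$ has no pole in the closed unit disc. For the balanced weighting, $A_f(r)=W^{-1/2}$. The idea of the next lemma is that this value comes mainly from the terms of the power series whose degree is close to
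\[
\mu_f=\frac{1-\rho^2}{2}\sum_l\frac{w_l}{1+\rho w_l}.
\]
Those coefficients should then have size about $r^{-\mu_f}W^{-1/2}$. The coefficients can have both signs, and we use the packet to control the cancellation.

\begin{lemma}\label{local}
Let $C=30000$ and $0<\rho<1$. There is a packet of degree at most $C/\rho$, depending only on $\rho$, with the following property. If $T\ge\mu_f+C/\rho$, then Tree Sweep with the balanced weighting is correct on $f$ with probability
\[
\Omega\left(\frac{\lambda^{-\mu_f+C/\rho}}{mW}\right).
\]
\end{lemma}

\begin{proof}
Let $\mu=\mu_f$, $\varepsilon=1/100$ and $L=\lceil1/(\varepsilon^2\rho)\rceil$, so that $2L\le C/\rho$. Take
\[
\psi(z)=\frac1Z\Bigl(\frac1L\sum_{t=0}^{L-1}(z/r)^t\Bigr)^2,
\]
where $Z>0$ normalizes the packet. As a polynomial in $z/r$, the square has coefficients in $[0,1/L]$ which sum to $1$. Hence $Z^2\le\lambda^{-2L}/L$. Moreover,
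\[
\psi(re^{i\theta})=\frac{e^{i(L-1)\theta}K(\theta)}{Z},\qquad
K(\theta)=\left(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\right)^2.
\]
On $[0,\pi]$ we have $K\le\min\{1,\pi^2/(L\theta)^2\}$ and $\int_0^\pi K\,d\theta=\pi/L$. On $[0,1/L]$ we have $K\ge0.9$.

We next compute $A_f$ on the same circle. For $z=re^{i\theta}$ and $s=\tan(\theta/2)$, we have $\frac{1-rz}{1+rz}=\frac{\rho-is}{1-i\rho s}$. By (\ref{product}),
\[
A_f(re^{i\theta})=\frac1{\sqrt W}\prod_l\frac{1-i\rho s}{1-i\beta_ls},\qquad
\beta_l=\frac{w_l+\rho}{1+\rho w_l}\in(\rho,1/\rho).
\]
Let $\nu$ be the sum of the Lebesgue measures on the intervals $[\rho,\beta_l]$. Its total mass is $\sum_l(\beta_l-\rho)=2\mu$. The $l$-th factor equals $\exp\int_\rho^{\beta_l}\frac{is}{1-ixs}\,dx$. So $A_f(re^{i\theta})=W^{-1/2}e^{-R+i\Theta}$, where
\[
R=\int\frac{xs^2}{1+x^2s^2}\,d\nu(x),\qquad
\Theta=\int\frac{s}{1+x^2s^2}\,d\nu(x).
\]
Note that $R$ increases with $\theta\in[0,\pi)$. Put $V=\int x\,d\nu(x)>0$. Then
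\begin{equation}\label{variance}
\rho^2V\le2\rho\mu\le\sum_l\ln(1+\rho w_l)=\ln W\le m.
\end{equation}

Suppose that $0\le\theta\le\varepsilon\rho$. Then $\theta/2\le s\le\theta$, and on the support of $\nu$ both $xs$ and $s/x$ are at most $\varepsilon$. Since $s-\arctan s\le s^3/3$, the two numbers $s-\frac{s}{1+x^2s^2}$ and $s-\arctan s$ both lie between $0$ and $\varepsilon\frac{xs^2}{1+x^2s^2}$. As $\int\arctan s\,d\nu=\mu\theta$, we get $|\Theta-\mu\theta|\le\varepsilon R$. Consequently, for every integer $n$ with $|n-\mu|\le1/\rho$,
\begin{equation}\label{near}
V\theta^2/8\le R\le V\theta^2,\qquad|\Theta-n\theta|\le\varepsilon(R+1)
\qquad(0\le\theta\le\varepsilon\rho).
\end{equation}

Fix such an $n$ and let $t=n+L-1$. Then $\mu\le t\le\mu+2L\le T$. By Lemma~\ref{transfer} and Cauchy's formula, the amplitude of $\ket{f,t}$ is
\[
\frac{r^{-t}I}{\pi Z\sqrt W},\qquad\mbox{where}\quad
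I=\int_0^\pi K(\theta)e^{-R}\cos(\Theta-n\theta)\,d\theta.
\]
Let $\delta=\min\{1/L,1/\sqrt V\}$, which is less than $\varepsilon\rho$. We split $I$ into three parts.

(i) On $[0,\delta]$ we have $R\le1$. By (\ref{near}), this part is at least $0.9e^{-1}\cos(2\varepsilon)\,\delta\ge0.3\delta$.

(ii) On $[\delta,\varepsilon\rho]$ we use $\cos y\ge-|y|$ and $(R+1)e^{-R}\le2e^{-R/2}$. By (\ref{near}), this part is at least
\[
-2\varepsilon\int_0^\pi K(\theta)e^{-V\theta^2/16}\,d\theta
\ge-2\varepsilon\min\{\pi/L,\,2\sqrt{\pi/V}\}\ge-8\varepsilon\delta.
\]

(iii) On $[\varepsilon\rho,\pi)$, monotonicity gives $R\ge y^2/8$, where $y=\varepsilon\rho\sqrt V$. Thus $e^{-R}\le\min\{1,2/y\}\le L\delta$, because $L\varepsilon\rho\ge1/\varepsilon$. The integral of $K$ over this range is at most $\pi^2/(L^2\varepsilon\rho)\le10\varepsilon/L$. So this part is at least $-10\varepsilon\delta$.

Altogether $I\ge0.12\delta$. There are at least $1/\rho$ choices of $n$, and so the success probability is
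\[
\Omega\left(\frac{\lambda^{-\mu+2L}}{W}\cdot\frac{L\delta^2}{\rho}\right).
\]
Finally, $L\delta^2/\rho=\min\{1/(\rho L),\ \rho L/(\rho^2V)\}=\Omega(1/m)$ by (\ref{variance}).
\end{proof}

We can now prove the main theorem. Recall that $D=N$ is always allowed.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following holds. Let $S$ be any $D$-solvable $N\times M$ OIP, and let $k$ be a real number with $0<k\le D/2$ and $M\le e^{Dh(k/D)}$. Then for every integer $T\ge0$,
\[
P_S(T)=\Omega\left(\frac{B(D,k,T)}{\log^cM}\right).
\]
If $T\ge\ln M$, this holds with $c=4$.
\end{theorem}

\begin{proof}
Write $B=B(D,k,T)$, and note that $m=\Theta(\log M)$. Suppose first that $S$ has a decision tree of depth at most $D$. By Lemma~\ref{weights}(b),
\begin{equation}\label{BW}
B\le\lambda^{-T}/W(\rho)\qquad\mbox{for all }0<\rho<1.
\end{equation}

If $T\le4(C+1)$, we output a uniformly random member of $S$. For $\rho=1-1/m$ we have $1/\lambda\le2m$ and $W\ge M^\rho\ge M/e$. So (\ref{BW}) gives $1/M\ge B/(e(2m)^T)$, as required. If also $T\ge\ln M$, then $M=O(1)$ and the last claim is trivial.

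Now let $T>4(C+1)$. We would like a $\rho$ for which $\mu_f$ is just below $T-C/\rho$. Such a $\rho$ depends on the unknown $f$, so we guess it. Put
\[
\rho_0=C/T,\qquad\rho_1=\min\{1-1/m,\ (C+m)/T\}>\rho_0.
\]
The algorithm chooses $\ln\rho$ uniformly from $[\ln\rho_0,\ln\rho_1]$, an interval of length at most $m$. It then runs Tree Sweep with the balanced weighting and the packet of Lemma~\ref{local}. This packet has degree at most $C/\rho\le T$.

Fix $f$. Let $x_l=\ln(1+\rho w_l)$ and $Y=\sum_l(1-e^{-x_l})$, so that $0\le Y\le\ln W\le\ln M$. Define
\[
\Delta(\rho)=\rho(T-\mu_f)=\rho T-\tfrac12(1-\rho^2)Y,
\]
and call $\rho$ {\it good} if $C\le\Delta(\rho)\le C+1$.

We estimate the probability that $\rho$ is good. Clearly $\Delta(\rho_0)\le C$. If $\rho_1=(C+m)/T$, then $\Delta(\rho_1)\ge C+m-\ln M$. If $\rho_1=1-1/m$, then $\Delta(\rho_1)\ge T/2-1$. In both cases $\Delta(\rho_1)\ge C+1$. Let a dot denote the derivative with respect to $\ln\rho$. Each $x_l$ is the difference between the values of $\ln W_v$ at a parent and its child. So $|\dot x_l|\le\ln M$ by Lemma~\ref{weights}(a). The same bound holds for $|\sum_l\dot x_l|$, since $\sum_lx_l=\ln W$. Hence
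\[
|\dot Y|=\Bigl|\sum_l\dot x_l-\sum_l(1-e^{-x_l})\dot x_l\Bigr|\le(1+Y)\ln M\le m^2.
\]
On $[\rho_0,\rho_1]$ this gives $|\dot\Delta|\le\rho T+Y+|\dot Y|=O(m^2)$. Since $\Delta$ must cross $[C,C+1]$, the good values of $\ln\rho$ include an interval of length $\Omega(m^{-2})$. Thus $\rho$ is good with probability $\Omega(m^{-3})$.

For a good $\rho$, Lemma~\ref{local} applies and $\mu_f\ge T-(C+1)/\rho$. By (\ref{BW}), the success probability for this $\rho$ is
\[
\Omega\bigl(\lambda^{(2C+1)/\rho}B/m\bigr).
\]
The function $\rho^{-1}\ln(1/\lambda)=2(1+\rho^2/3+\rho^4/5+\cdots)$ is increasing, and it is at most $2\ln(2m)$ at $\rho=1-1/m$. So $\lambda^{1/\rho}\ge(2m)^{-2}$, and the bound holds with $c=4C+6$. If $T\ge\ln M$, a good $\rho$ satisfies $\rho T\le C+1+\frac12\ln M\le\frac34T$. Then $\lambda^{1/\rho}=\Omega(1)$, and we obtain $c=4$.

Finally, suppose that the classical algorithm is randomized. We draw its random bits first. The resulting deterministic algorithm is correct on a known subset $S'\subseteq S$, which contains $f$ with probability at least $9/10$. If $|S'|\le1$, we output its member, if any. Otherwise $S'$ has a decision tree of depth at most $D$, and $|S'|\le M$. We apply the algorithm above to $S'$ with the same $D$ and $k$.
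\end{proof}

By Proposition~\ref{eval}, $B(D,k,T)=1$ for $T\ge\sqrt{k(D-k)}$. Shortly after this point, Tree Sweep with $\rho=0$ avoids the polylogarithmic loss.

\begin{theorem}\label{bounded}
Let $S$, $D$ and $k$ be as in Theorem~\ref{main}, with $k\ge1$. Then $P_S(T)\ge2/3$ for some $T=\sqrt{k(D-k)}+O(k^{1/6}\sqrt D)$.
\end{theorem}

\begin{proof}
By the last paragraph of the previous proof, it is enough to achieve success probability $0.81$ for a tree of depth at most $D$. Let $\Sigma=\sqrt{k(D-k)}$. By Lemma~\ref{weights}(b) and (\ref{small}), the balanced weights satisfy $\sum_l\ln(1+\rho w_l)\le2\rho\Sigma$ on every path. In particular, all $u_v$ and $1/u_v$ stay bounded as $\rho\to0$. A limit point is a weighting with $\sum_lw_l\le2\Sigma$ on every path.

Put $\eta=k^{1/6}/\sqrt D$ and $\Lambda=2k^{1/6}\sqrt D$. Move each $u_v$ to the nearest point of $[\eta,1/\eta]$. This raises each edge weight by at most $\eta$, so on every path
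\[
\sum_lw_l\le2\Sigma+\eta D\le3\sqrt{kD}\le\Lambda^3,\qquad
\sum_lw_l^2\le3\sqrt{kD}/\eta\le\Lambda^2.
\]
Run Tree Sweep with this weighting, $\rho=0$ and $\psi(z)=L^{-1/2}\sum_{t<L}z^t$, where $L=\lceil4000\Lambda\rceil$ and $T=\lceil\Sigma+\eta D/2\rceil+L$.

With $s=\tan(\theta/2)$ we have $A_f(e^{i\theta})=\prod_l(1-iw_ls)^{-1}$, and each factor has modulus at most $1$. Let $n=\lfloor\frac12\sum_lw_l\rfloor$. We use $|(1-iy)^{-1}-e^{iy}|\le y^2/2$ for real $y$, together with $|s|\le|\theta|$ and $|s-\theta/2|\le|\theta|^3$ for $|\theta|\le1$. For $|\theta|\le1/\Lambda$ they give
\[
|A_f(e^{i\theta})-e^{in\theta}|\le|\Lambda\theta|^2+|\Lambda\theta|^3+|\theta|\le3\Lambda|\theta|.
\]
The left-hand side is also at most $2$ for every $\theta$. By Parseval's identity, the squared distance between the coefficient vectors of $\psi A_f$ and $z^n\psi$ is at most
\[
\frac1\pi\int_0^\infty\frac{\pi^2}{L\theta^2}\min\{4,9\Lambda^2\theta^2\}\,d\theta=\frac{12\pi\Lambda}{L}<0.01.
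\]
The polynomial $z^n\psi$ has norm $1$ and degree at most $T$. By Lemma~\ref{transfer}, the success probability is at least $(1-0.1)^2$.
\end{proof}

To recover the upper bound in (\ref{kothari}), let $D=N\ge2$ and $M>N$. Let $k_0\le N/2$ solve $Nh(k_0/N)=\ln M$. Then $k_0\log(N/k_0)\le\log M$. This gives first $k_0\le\log M$, and then $k_0\le2\log M/(1+\log(N/\log M))$. The last expression is at least $1$, so Theorem~\ref{bounded} with $k=\max\{1,k_0\}$ gives the bound.

\section{Tight Bounds for the Hardest Sets}

Theorem~\ref{main} is not tight for every $S$, as the Bernstein-Vazirani problem shows. In this section we prove that it is nearly tight in the worst case. We begin with a limit on the success probability that holds for any set. Let $G_\rho(S)$ be the $M\times M$ matrix whose $(f,g)$ entry is $\rho^{d(f,g)}$, where $d$ is the Hamming distance. We write $\|\cdot\|$ for the spectral norm.

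\begin{theorem}\label{lower}
For every OIP $S$, every $T\ge0$ and every $0<\rho<1$, we have $P_S(T)\le\lambda^{-T}/\|G_\rho(S)\|$.
\end{theorem}

\begin{proof}
The matrix $G=G_\rho(S)$ is a principal submatrix of the $N$-th tensor power of $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, so it is positive definite. Let $O_j$ be the diagonal matrix with entries $(-1)^{f(j)}$ for $f\in S$. Comparing eigenvalues on $(1,\pm1)$ shows that
\[
\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}\succeq\lambda\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\]
Use this in the $j$-th tensor factor and restrict to $S$. We get $O_jGO_j\succeq\lambda G$, and hence $O_jG^{-1}O_j\preceq\lambda^{-1}G^{-1}$.

Let $a$ be a unit eigenvector of $G$ for its largest eigenvalue. Run the algorithm with an additional register, initially $\sum_fa_f\ket f$, which selects the oracle. Consider the expectation of $G^{-1}\otimes I$. It starts at $1/\|G\|$, and the unitaries of the algorithm do not change it. An oracle call applies $O_j$ or the identity to the additional register, controlled by $\ket{j,b}$. So each call multiplies the expectation by at most $1/\lambda$.

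Since $G$ has unit diagonal, the Cauchy-Schwarz inequality gives $|\langle f|x\rangle|^2\le\bra xG^{-1}\ket x$ for every vector $x$. That is, $\ket f\bra f\preceq G^{-1}$. If $\Pi_f$ is the projector for the output $f$, then $\sum_f\ket f\bra f\otimes\Pi_f\preceq G^{-1}\otimes I$. The final expectation of the left-hand side is the success probability averaged with the weights $|a_f|^2$. It is therefore at most $\lambda^{-T}/\|G\|$.
\end{proof}

Let $H(N,k)$ be the {\it Hamming sphere}, the set of all oracles with exactly $k$ ones.

\begin{theorem}\label{sphere}
For all integers $1\le k\le N/2$ and $T\ge0$,
\[
P_{H(N,k)}(T)\le7\sqrt k\,B(N,k,T).
\]
\end{theorem}

\begin{proof}
Fix $\rho$. The symmetric matrix $G=G_\rho(H(N,k))$ has positive entries and equal row sums, so
\[
\|G\|=\sum_l\binom kl\binom{N-k}l\rho^{2l}.
\]
Let $u$ solve (\ref{stat}) for $q=k/N$. Let $X$ count the successes in $N$ independent trials, of which $N-k$ succeed with probability $\rho u/(1+\rho u)$ and $k$ with probability $1/(1+\rho/u)$. We have $X=k$ exactly when the number of successes in the first group equals the number of failures in the second. Hence
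\[
\Pr[X=k]=\frac{\sum_l\binom{N-k}l(\rho u)^l\binom kl(\rho/u)^l}{(1+\rho u)^{N-k}(1+\rho/u)^k}
=\|G\|\,e^{-N\phi_\rho(q)}.
\]
By (\ref{stat}), the mean of $X$ is $k$, and so its variance is at most $k$. By Chebyshev's inequality, $|X-k|<2\sqrt k$ with probability at least $3/4$. This range contains at most $5\sqrt k$ integers, so Proposition~\ref{darroch} gives $\Pr[X=k]\ge1/(7\sqrt k)$. Now apply Theorem~\ref{lower} and take the infimum over $\rho$.
\end{proof}

Together with Theorem~\ref{main}, this gives the worst-case tradeoff.

\begin{theorem}\label{worst}
Let $2\le N\le M\le2^N$, and let $k$ be the largest integer with $k\le N/2$ and $\binom Nk\le M$. Then for every integer $T\ge0$,
\[
\Omega\left(\frac{B(N,k,T)}{N\log^cM}\right)\le P^*(N,M,T)\le7\sqrt k\,B(N,k,T).
\]
The factor $N$ in the denominator can be deleted if $M\le e^{Nh(k/N)}$.
\end{theorem}

\begin{proof}
For the right inequality, take any $S\supseteq H(N,k)$ of size $M$ and use Theorem~\ref{sphere}. If $M\le e^{Nh(k/N)}$, the left inequality without the factor $N$ is Theorem~\ref{main} for $D=N$. In general, Theorem~\ref{main} applies with $k'=\min\{k+1,N/2\}$. By Lemma~\ref{concave}, for every $\rho$,
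\[
N\phi_\rho(k'/N)-N\phi_\rho(k/N)\le Nh(k'/N)-Nh(k/N)\le h'(k/N)\le\ln N.
\]
Therefore $B(N,k',T)\ge B(N,k,T)/N$.
\end{proof}

The last condition of the theorem holds whenever $M$ is the size of a Hamming sphere or ball of radius at most $N/2$. Since $k\le\log M$, the two bounds then differ by a factor $O(\log^{c+1/2}M)$. For sparse oracles the tradeoff takes a simple form.

\begin{theorem}\label{sparse}
Fix $0<\alpha<1$. Let $N\to\infty$ with $k=o(N)$, $k/\log\log N\to\infty$ and $T\sim\alpha\sqrt{kN}$. Then for $M=\binom Nk$,
\[
P^*(N,M,T)=\bigl(\alpha^2e^{1-\alpha^2}+o(1)\bigr)^k.
\]
The same formula holds for $P_{H(N,k)}(T)$.
\end{theorem}

\begin{proof}
We have $\log\log M\le\log k+\log\log N=o(k)$. By Theorems~\ref{main} and~\ref{sphere}, both probabilities are $e^{o(k)}B(N,k,T)$. In Proposition~\ref{eval} we have $q\to0$ and $\tau\sim\alpha\sqrt q$. Thus $\rho\le\sigma^2/\tau\to0$, and the two equations give $\rho\sim(1/\alpha-\alpha)\sqrt q$ and $u\sim\alpha\sqrt q$. Consequently,
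\begin{align*}
\ln B&=T\ln\frac{1+\rho}{1-\rho}-(N-k)\ln(1+\rho u)-k\ln(1+\rho/u)\\
&=k\bigl(2(1-\alpha^2)-(1-\alpha^2)+\ln\alpha^2+o(1)\bigr).\qedhere
\end{align*}
\end{proof}

For comparison, suppose that we look for the $k$ ones by $k$ successive Grover searches, each with $T/k$ queries. When $l$ ones remain, a search succeeds with probability at most $(2T/k+1)^2l/(N-k)$. The product of these bounds is $(4\alpha^2/e+o(1))^k$. For $\alpha^2<2-\ln4$, this is exponentially smaller than the probability that Theorem~\ref{sparse} guarantees for every set of the same size.

\section{Concluding Remarks}

Three questions remain. First, when $M$ lies between the sizes of two consecutive spheres, Theorem~\ref{worst} leaves an extra factor $N$. This factor is polylogarithmic in $M$ if $\log M=N^{\Omega(1)}$, but it matters when $M$ is polynomial in $N$. It would be interesting to find the hardest sets of these intermediate sizes.

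Second, we have not tried to optimize the constants, and our value of $c$ is very large when $T<\ln M$. We do not know whether spheres or balls are the hardest sets within a constant factor in probability.

Third, Tree Sweep applies one unitary for each internal node between consecutive queries, so its running time grows at least linearly in $M$. One may ask for which succinctly described sets the same success probability can be reached efficiently.

\end{document}
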